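# When Predicted Noise Is All We See: Diffusion Denoisers Determine Every Distribution on the Line up to Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model learns to predict the Gaussian noise added to its data. Bivariate Denoising Diffusion (BiDD) orients a causal pair by testing whether this prediction is independent of the conditioning variable. What the test detects depends on a basic question: does the distribution of the predicted noise determine the distribution of the data? The answer was known to be positive when the noised densities are log-concave. If only the variance of the predicted noise is recorded, the question becomes the MMSE conjecture, which was recently disproved.

We prove that any two probability measures on $\mathbb R$ whose predicted noises have the same law at all sufficiently large noise levels are translates of each other. No density, moment, shape or tail condition is needed. It follows that predicted noise is independent of the condition along the diffusion if and only if the data follow an additive noise model. Hence BiDD, integrated over noise levels, is correct for every identifiable additive noise model. We also show that one noise level suffices for bounded scalar data, and that any interval of levels suffices for bounded data in every dimension.

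## 1 Introduction

Observational data can separate cause from effect only under restrictions on how the data were generated. A standard restriction is the *additive noise model* (ANM), in which the effect is a function of the cause plus independent noise [2, 3]. Unobserved mediators can destroy this structure [4]. Motivated by that problem, Meier, Hiremath, Ghosal and Gan [1] proposed BiDD. It trains a conditional diffusion model [5] in each direction and selects the direction in which the predicted noise depends less on the condition.

Under an ANM, the predicted noise is independent of the cause. To orient the pair one needs the converse: independence should force an ANM. This is an inverse problem about diffusion models themselves. We see the distribution of a denoiser's outputs, without the inputs that produced them, and must recover the data distribution up to translation.

Earlier work on such problems uses one of three tools: (1) *the denoising loss*, (2) *convexity*, or (3) *moments*. Guo, Wu, Shamai and Verdú [6] conjectured that the loss at all noise levels determines the data up to translation and reflection. After partial results [7, 8], this was disproved [9]. Convexity gives uniqueness for log-concave densities [10], but conditional laws in the anticausal direction are often multimodal. Moment expansions say nothing about a Cauchy law and cannot identify a lognormal one.

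**Contributions.** We solve the inverse problem for all distributions on the line.

- **Uniqueness without Assumptions:** The laws of the predicted noise at large noise levels determine every probability measure on $\mathbb R$ up to translation (Theorem 1). Thus the MMSE conjecture becomes true, with no reflection ambiguity, when a variance is replaced by a law.
- **Fewer Noise Levels and Higher Dimensions:** One level suffices under a tail condition. Any interval of levels suffices for bounded data in $\mathbb R^d$ (Theorem 2).
- **Exact Characterization of Denoising Independence:** Independence of the predicted noise is equivalent to additive noise (Theorem 3). This gives correctness guarantees for BiDD and for causal orderings (Corollary 4).

## 2 Problem Setup

Let $U\sim\mu$, and let $\varepsilon\sim\mathcal N(0,1)$ be independent of $U$. At noise level $t>0$, the noised variable and the optimal *predicted noise* are
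$$\widetilde U_t=U+\sqrt t\,\varepsilon,\qquad \hat\varepsilon_t=\mathbb E[\varepsilon\mid\widetilde U_t].$$
The rescaled variable $\sqrt{\bar\alpha}\,U+\sqrt{1-\bar\alpha}\,\varepsilon$ used in practice gives the same prediction with $t=(1-\bar\alpha)/\bar\alpha$.

Write $\gamma_t$ for the $\mathcal N(0,t)$ density. The density and score of $\widetilde U_t$ are
$$p(t,y)=\int\gamma_t(y-x)\,\mu(dx),\qquad s(t,y)=\partial_y\log p(t,y).$$
Tweedie's formula [16] gives $\hat\varepsilon_t=-\sqrt t\,s(t,\widetilde U_t)$. Knowing the law of $\hat\varepsilon_t$ is therefore the same as knowing
$$\pi_t(\mu):=\operatorname{Law}\big(s(t,\widetilde U_t)\big).$$
This law is unchanged when $\mu$ is translated. The same definitions apply in $\mathbb R^d$ with isotropic noise.

Now let $Y$ be real and let $X$ be a random vector. The conditional denoiser outputs
$$\hat\varepsilon_{Y,t}=\mathbb E[\varepsilon\mid Y+\sqrt t\,\varepsilon,\ X],$$
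where $\varepsilon$ is independent of $(X,Y)$. We say that *$Y$ admits an ANM given $X$* if $Y-f(X)$ is independent of $X$ for some measurable $f$. For a scalar pair, this ANM is *identifiable* if $X$ admits no ANM given $Y$. As in the theory of [1], all statements concern population quantities and optimal denoisers.

## 3 Failure-Modes of Prior Work

### 3.1 Existing Uniqueness Arguments

**Denoising Loss.** The optimal loss is $1-\operatorname{Var}(\hat\varepsilon_t)$, and it cannot distinguish a law from its reflection. For example, let $X$ be a random sign and $Y=XE$ with independent asymmetric noise $E$. The conditional loss does not depend on $X$, although there is no ANM. By [9], reflection is not the only ambiguity.

**Convexity.** Up to sign, $\pi_t(\mu)$ is the *moment measure* of $p(t,\cdot)$. Cordero-Erausquin and Klartag [10] proved that a continuous log-concave density is determined, among such densities and up to translation, by its moment measure. This is the closest earlier result. The law of the score also appears in Torgersen's local comparison of experiments [11].

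Without log-concavity, uniqueness fails for general densities. If $\phi$ is a smooth compactly supported density, the score of $\frac12\phi(y)+\frac12\phi(y-a)$ has the same law for all large $a$. A general proof must therefore use the Gaussian smoothing.

**Moments.** Expansions at large noise reveal information about the moments of $\mu$ [6, 7, 8]. We use this idea for light tails. It cannot identify laws whose moments are infinite or do not determine them.

### 3.2 The Consistency Argument for BiDD

Theorem 4.2 of [1] asserts consistency under an ANM at one noise level. In the anticausal direction, its proof argues that the denoiser is a nontrivial function of the condition, or of a noise term dependent on it. It then concludes that the output is statistically dependent on the condition.

This inference is not valid. In the causal direction the denoiser is a function of $\widetilde Y-f(X)$, so it also involves the condition nontrivially, yet its output is independent of $X$. What is missing is a uniqueness theorem for $\pi_t$.

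## 4 Identification Using Predicted Noise

We first describe where $\pi_t$ stores information about $\mu$. We then state the guarantees and their causal consequences.

### 4.1 Denoising and Spikes

Suppose $s(t,\cdot)$ has a nondegenerate local extremum at $y(t)$, with value $c(t)$. Then the density of $\pi_t$ has an inverse-square-root spike at $c(t)$. Its strength is proportional to $P(t)/\sqrt{|s_{yy}|}$, where $P(t)=p(t,y(t))$. The heat equation gives
$$c'=\tfrac12 s_{yy},\qquad (\log P)'=c\,y'+\tfrac12c^2 .$$
So the motion and strength of the spike reveal $P$, and then the hidden velocity $y'$. We learn $p$ and $p_y$ along a curve known up to translation, and these data determine a solution of the heat equation.

The difficulty is that spikes can be dense, and infinitely many extrema might share one value curve $c$. Appendix B treats three cases.

1. Some extrema collide. The expansion of their values at the collision identifies the law.
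2. There are no collisions and one tail is heavy. Then one extremum survives forever, and no other shares its value curve.
3. Both tails are light. Then moments identify the law.

The description of collisions by Hermite polynomials goes back to Sturm; see Angenent [14]. Recovering a signal from zeros of its Gaussian smoothings is the subject of the fingerprint theorems of Yuille and Poggio [12] and of Allen and Kon [13]. The latter also use the irreducibility of Hermite polynomials. In those problems the positions of the zeros are observed. Here no position is observed.

### 4.2 Theoretical Guarantees

**Theorem 1 (Predicted Noise Determines the Distribution).** *Let $\mu,\nu$ be arbitrary probability measures on $\mathbb R$, and let $t_0\ge0$. If $\pi_t(\mu)=\pi_t(\nu)$ for all $t>t_0$, then $\nu$ is a translate of $\mu$.*

The proof is in Appendix B. Under additional conditions, fewer levels suffice. Say that $\mu$ has a *regular tail at level $t$* if $s(t,\cdot)$ is bounded below on $(-\infty,0]$, has negative derivative for all large $y$, and tends to $-\infty$ as $y\to\infty$. Compactly supported laws and finite Gaussian mixtures have this property at every level.

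**Theorem 2 (Fewer Levels and Higher Dimensions).** *Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with $\pi_t(\mu)=\pi_t(\nu)$ for all $t\in\mathcal T$. Each of the following implies that $\nu$ is a translate of $\mu$.*

*(a) $d=1$, and $\mu$ has a regular tail at some $t\in\mathcal T$.*

*(b) Both measures are compactly supported, and $\mathcal T$ has an accumulation point in $(0,\infty)$.*

*(c) Both measures have all moments finite, $\mu$ is determined by its moments, and $\mathcal T$ is unbounded.*

The proof is in Appendix C. In (b), the levels may be far too small for the noised densities to be log-concave.

### 4.3 Consequences for Causal Discovery

**Theorem 3 (Denoising Independence Is Additive Noise).** *For any real random variable $Y$ and random vector $X$, the following are equivalent:*

1. *$\hat\varepsilon_{Y,t}$ is independent of $X$ for a dense set of $t$ in some half-line $(t_0,\infty)$.*
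2. *$\hat\varepsilon_{Y,t}$ is independent of $X$ for every $t>0$.*
3. *$Y$ admits an ANM given $X$.*

*If $Y$ is bounded, these are also equivalent to independence at any single level.*

Fix a positive integrable weight $\omega$ on $(t_0,\infty)$. Writing $\mathrm{MI}$ for mutual information, define
$$\mathcal D(Y\mid X)=\int_{t_0}^\infty\min\{1,\mathrm{MI}(\hat\varepsilon_{Y,t};X)\}\,\omega(t)\,dt .$$

**Decision Rule 1 (Integrated BiDD).** *Report $X\to Y$ if $\mathcal D(Y\mid X)<\mathcal D(X\mid Y)$, and $Y\to X$ if the reverse inequality holds. Otherwise abstain.*

**Corollary 4 (Correctness).**

*(a) Decision Rule 1 is correct for every identifiable ANM.*

*(b) If the cause is also bounded, comparing the two mutual informations at any one level gives the correct direction. So does a majority vote over any schedule.*

*(c) A random vector $(X_1,\dots,X_d)$ admits an ANM with jointly independent noises and causal order $1,\dots,d$ if and only if $\mathcal D(X_j\mid X_1,\dots,X_{j-1})=0$ for all $j\ge2$.*

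Both results are proved in Appendix D. They allow discrete, singular and heavy-tailed variables, and merely measurable mechanisms.

**Discussion.** By Theorem 3, every departure from additivity makes $\mathcal D$ positive, whether it comes from hidden mediation, confounding or heteroskedasticity. When mediation leaves no ANM in either direction, the conjecture of [1] that BiDD remains correct is therefore a comparison of two positive numbers. We do not decide that comparison. We also leave open whether finitely many levels suffice for arbitrary laws, whether Theorem 1 holds without assumptions in $\mathbb R^d$, and what rates are attainable from samples.

## References

1. D. Meier, S. Hiremath, P. Ghosal, K. Gan. When additive noise meets unobserved mediators: Bivariate denoising diffusion for causal discovery. arXiv:2506.23374, 2025.
2. P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS*, 2008.
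3. J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR* 15, 2014.
4. R. Cai, J. Qiao, K. Zhang, Z. Zhang, Z. Hao. Causal discovery with cascade nonlinear additive noise models. *IJCAI*, 2019.
5. J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
6. D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57, 2011.
7. M. Ledoux. Heat flow derivatives and minimum mean-square error in Gaussian noise. *IEEE Trans. Inf. Theory* 62, 2016.
8. P. Mansanarez, G. Poly, Y. Swan. Derivatives of entropy and the MMSE conjecture. arXiv:2311.04831, 2023.
9. *A counterexample to the MMSE conjecture.* arXiv:2612.27963, 2026.
10. D. Cordero-Erausquin, B. Klartag. Moment measures. *J. Funct. Anal.* 268, 2015.
11. E. Torgersen. *Comparison of Statistical Experiments.* Cambridge University Press, 1991.
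12. A. Yuille, T. Poggio. Fingerprints theorems for zero crossings. *J. Opt. Soc. Am. A* 2, 1985.
13. B. Allen, M. Kon. The Marr conjecture and uniqueness of wavelet transforms. *Ann. Math. Sci. Appl.*, 2018.
14. S. Angenent. The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* 390, 1988.
15. I. Schur. Einige Sätze über Primzahlen mit Anwendungen auf Irreduzibilitätsfragen II. *Sitzungsber. Preuss. Akad. Wiss.*, 1929. Also: Affektlose Gleichungen in der Theorie der Laguerreschen und Hermiteschen Polynome. *J. Reine Angew. Math.* 165, 1931.
16. B. Efron. Tweedie's formula and selection bias. *JASA* 106, 2011.

# Appendix

## A Notation and Basic Facts

**Heat flow.** The function $p$ is positive and real analytic on $(0,\infty)\times\mathbb R$, and $\partial_tp=\frac12p_{yy}$. It tends to $0$ as $|y|\to\infty$, locally uniformly in $t$. By characteristic functions, any one $p(t,\cdot)$ determines $\mu$. Put $w=s_y$. Then
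$$\partial_t\log p=\tfrac12(w+s^2),\qquad \partial_ts=\tfrac12w_y+sw,\qquad \partial_tw=\tfrac12w_{yy}+sw_y+w^2. \tag{A.1}$$
Because $p(t,\cdot)$ is integrable, $s(t,\cdot)$ is neither constant nor periodic.

Let $D$ have the law of $U-y$ given $\widetilde U_t=y$, and let $\kappa_4$ denote the fourth cumulant. Differentiating $\log p$ gives
$$\mathbb ED=ts,\qquad \operatorname{Var}D=t+t^2w,\qquad \kappa_4(D)=t^4w_{yy}. \tag{A.2}$$
Since $\mathbb Ee^{D^2/2t}=1/(\sqrt{2\pi t}\,p)$, Jensen's inequality gives the standard bound
$$p\le(2\pi t)^{-1/2}e^{-ts^2/2}. \tag{A.3}$$

**Folds.** A zero of $w$ is *degenerate* if $w_y=0$ there. Through every other zero passes a locally unique analytic curve of zeros $y(t)$. We call a curve of nondegenerate zeros a *fold*. Distinct folds never meet. The *value* of a fold is $c(t)=s(t,y(t))$, and its *weight* is $P(t)=p(t,y(t))$. By (A.1),
$$c'=\tfrac12w_y\ne0,\qquad (\log P)'=cy'+\tfrac12c^2,\qquad y'=-c-\frac{w_{yy}}{4c'}. \tag{A.4}$$

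Let $c$ be analytic on an open interval $I$, with $c'$ nowhere zero. A *$c$-fold* is a fold on an open subinterval of $I$ whose value is $c$. Let $W_c^\mu(t)$ be the total weight of the $c$-folds of $\mu$ present at time $t$.

A $c$-fold can be continued within $I$ as long as it stays bounded. Indeed, a finite limit point is a zero with $w_y=2c'\neq0$, so the implicit function theorem extends the curve. Its value remains $c$ by analyticity.

**Hermite polynomials.** Let $\mathrm{He}_j$ be the monic Hermite polynomials for $\mathcal N(0,1)$. Their roots are real and simple, consecutive ones have no common root, and $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$. We use two further facts for $k\ge3$.

**(H1)** If $h\ne0$ is a root of $\mathrm{He}_{k-1}$, then $\mathrm{He}_j(h)\ne0$ for all $j\ge k$.

For $j=k$ this was just stated. Schur [15] proved that, for $j\ge3$, the polynomial $\mathrm{He}_j(x)$ for even $j$, and $\mathrm{He}_j(x)/x$ for odd $j$, is irreducible over $\mathbb Q$. So for $j>k$, its nonzero roots have algebraic degree at least $j-1>k-1$.

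**(H2)** Over the roots $h$ of $\mathrm{He}_{k-1}$, the number $|\mathrm{He}_k(h)|$ is strictly increasing in $|h|$.

This is Sonine's argument: the even function $\mathrm{He}_k^2+(\mathrm{He}_k')^2/k$ has derivative $2x(\mathrm{He}_k')^2/k$.

## B Proof of Theorem 1

Step 1 recovers $W_c$ from the laws $\pi_t$. Step 2 treats laws with a degenerate zero. Step 3 treats heavy tails in the absence of degenerate zeros, and Step 4 treats light tails. Step 5 combines the cases.

### Step 1: Reading Fold Weights from the Predicted Noise

Fix $K=[t_1,t_2]\subset(0,\infty)$ and an integer $J\ge3$. For $n\in\mathbb Z$, put
$$Q_n=K\times[n-2,n+2],\qquad M_n=\sup_{Q_n}p,\qquad \Lambda_n=1+\max_{i+j\le J}\ \sup_{Q_n}|\partial_t^i\partial_y^js|.$$
The following estimate replaces all tail assumptions.

**Lemma B.1.** *For every probability measure $\mu$ and every $N\geq1$, we have $\sum_nM_n\Lambda_n^N<\infty$.*

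*Proof.* Let $B_n=\int e^{-(n-x)^2/8t_2}\mu(dx)$, so that $\sum_nB_n<\infty$. On $Q_n$,
$$C^{-1}e^{-(n-x)^2/t_1}\le\gamma_t(y-x)\le Ce^{-(n-x)^2/4t_2}.$$
In particular $M_n\le CB_n$. Hölder's inequality with $\theta=t_1/8t_2$ gives
$$M_n\le C\,p(t,y)^\theta B_n^{1-\theta}\qquad\text{for every }(t,y)\in Q_n.$$
For $L\ge1$, Jensen's inequality gives, on $Q_n$,
$$p\,\Big|\frac{\partial_y^jp}{p}\Big|^L\le\int\Big|\frac{\partial_y^j\gamma_t}{\gamma_t}(y-x)\Big|^L\gamma_t(y-x)\,\mu(dx)\le C_{j,L}B_n .$$
Taking $L=N/\theta$ yields $M_n\sup_{Q_n}|\partial_y^jp/p|^N\le C_{j,N}B_n$. By the heat equation, every derivative of $s$ is a polynomial in the ratios $\partial_y^jp/p$. Hence $M_n\Lambda_n^N\le CB_n$. ∎

**Lemma B.2 (Spike Formula).** *Let $c$ be analytic on an open interval $I\subset(0,\infty)$, with $c'$ nowhere zero. For every compact interval $K\subset I$,*
$$\lim_{\eta\downarrow0}\eta^{-1/2}\int_K\pi_t(\mu)\big([c(t)-\eta,c(t)+\eta]\big)\,dt=2\int_K\frac{W_c^\mu(t)}{\sqrt{|c'(t)|}}\,dt<\infty .$$
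*In particular, if $\pi_t(\mu)=\pi_t(\nu)$ on $I$, then $W_c^\mu=W_c^\nu$ almost everywhere on $I$.*

*Proof.* Put $u=s-c(t)$. The integral on the left is the integral of $p$ over $\{|u|\le\eta\}\cap(K\times\mathbb R)$. By (A.1),
$$\partial_tu-su_y-\tfrac12u_{yy}=-c'. \tag{B.1}$$

We first control large $|y|$. Let $\kappa=\min_K|c'|$. At each point of $Q_n$, one of $\partial_tu,u_y,u_{yy}$ has modulus at least $\kappa/3\Lambda_n$. Divide $K\times[n,n+1]$ into $O(\Lambda_n^4)$ rectangles whose sides are at most a small multiple of $\Lambda_n^{-2}$. On each rectangle, one of the three derivatives has modulus at least $\kappa/6\Lambda_n$ throughout.

For $\eta\le1$, each segment of the rectangle in the direction of that derivative meets $\{|u|\le\eta\}$ in length at most $C\Lambda_n\sqrt\eta$. So $K\times[n,n+1]$ contributes at most $CM_n\Lambda_n^5\sqrt\eta$. By Lemma B.1 and a partition of unity, it suffices to compute the limit locally.

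A small neighborhood of a point where one of $u,\partial_tu,u_y$ is nonzero contributes $O(\eta)$. It contains no $c$-fold, since all three vanish along a $c$-fold.

At any other point, (B.1) gives $u_{yy}=2c'\ne0$. In a small rectangle around it, $|u_{yy}|$ is bounded below and $u_y$ vanishes along a single fold $y(t)$. Each time slice contributes $O(\sqrt\eta)$, uniformly in $t$. There are two possibilities.

- If $u(t,y(t))\not\equiv0$, this analytic function has isolated zeros. At all other times the slice contributes $O(\eta)$.
- If $u(t,y(t))\equiv0$, the curve is a $c$-fold. The slice is an interval around $y(t)$ of length $(2+o(1))\sqrt{\eta/|c'(t)|}$.

Dominated convergence gives the formula. ∎

**Lemma B.3.** *If a fold of $\mu$ and a fold of $\nu$ have the same value and weight on an open interval, then $\nu$ is a translate of $\mu$.*

*Proof.* The common value is strictly monotone, so it vanishes at most once. By (A.4), the folds have the same velocity. Translate $\nu$ so that they coincide, and let $F$ be the difference of the two noised densities. Then $F=F_y=0$ along the fold.

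Suppose $\partial_y^jF$ and $\partial_y^{j+1}F$ vanish along the fold. Differentiating the first along the curve and using the heat equation shows that $\partial_y^{j+2}F$ vanishes too. Thus all $y$-derivatives vanish there, and $F(t,\cdot)=0$ by analyticity. ∎

### Step 2: Degenerate Zeros

Let $g=(t_*,y_*)$ be a degenerate zero, and write
$$s(t_*,y_*+z)=c_*+\sum_{j\ge k}a_j(g)z^j,\qquad a_k(g)\ne0.$$
We call $c_*$ its *value* and $k\ge3$ its *order*.

**Lemma B.4 (Local Structure).** *For small $r>0$, the zeros of $w(t_*-r^2,\cdot)$ near $y_*$ form $k-1$ folds, indexed by the roots $h$ of $\mathrm{He}_{k-1}$. Their positions and values are analytic in $r$ near $0$, and*
$$y_{g,h}(r)=y_*+hr+O(r^2),\qquad c_{g,h}(r)=c_*+a_k(g)\,\mathrm{He}_k(h)\,r^k+O(r^{k+1}).$$
*Moreover:*

*(a) $c_{g,-h}(r)=c_{g,h}(-r)$.*

*(b) Let $g'$ be a degenerate zero of the same order, possibly for another law. If $c_{g,h}=c_{g',h}$ near $0$ for one root $h\ne0$, then $a_j(g)=a_j(g')$ for all $j$.*

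*Proof.* The function $v(\tau,z)=s(t_*-\tau,\,y_*+c_*\tau+z)-c_*$ solves $\partial_\tau v+\frac12v_{zz}=-vv_z$. Give $z$ degree one and $\tau$ degree two, and let $v_j$ be the part of degree $j$ in the Taylor series of $v$. Then
$$\partial_\tau v_j+\tfrac12\partial_z^2v_j=-\sum_{i+i'=j-1}v_i\,\partial_zv_{i'},\qquad v_j(0,z)=a_jz^j,$$
with $a_j=0$ for $j<k$. These equations determine the polynomials $v_j$ recursively. We obtain $v_j=0$ for $j<k$, and
$$v_j(r^2,r\xi)=r^j\big(a_j\mathrm{He}_j(\xi)+R_j(\xi)\big),$$
where $R_k=0$ and $R_j$ depends only on $a_k,\dots,a_{j-1}$.

Thus $V(r,\xi)=r^{-k}v(r^2,r\xi)$ is analytic, with $V(0,\cdot)=a_k\mathrm{He}_k$. Each root $h$ continues to a nondegenerate critical point $\xi_h(r)$ of $V(r,\cdot)$. This gives $k-1$ folds with the stated expansions. By Rouché's theorem, $w(t_*-r^2,\cdot)$ has exactly $k-1$ complex zeros near $y_*$, so there are no others.

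Part (a) holds because $v(r^2,r\xi)$ is invariant under $(r,\xi)\mapsto(-r,-\xi)$.

For (b), suppose $j$ is the first index at which the coefficients differ, by $\Delta\ne0$. The two functions $V$ then differ by $r^{j-k}(\Delta\,\mathrm{He}_j(\xi)+O(r))$. Comparing their critical values gives
$$c_{g,h}(r)-c_{g',h}(r)=\Delta\,\mathrm{He}_j(h)\,r^j+O(r^{j+1}).$$
By (H1), this is not identically zero. ∎

The next lemma prevents folds from carrying appreciable weight to infinity just before a collision.

**Lemma B.5 (Speed Limit).** *For every $N$ and all sufficiently large $J$, there is $\delta_0>0$ with the following property. Let $\delta<\delta_0$ and $\Lambda_n\le\delta^{-1/16}$. If a fold inside $Q_n$ moves by $\delta^{1/4}$ during a time interval of length at most $\delta$, then $|c'|<\delta^N$ at some time in that interval.*

*Proof.* Put $\ell=\delta^{1/4}$. Let $R$ be the product of the time interval with a spatial interval of length $\ell$ swept by the fold. Set $A_j=\ell^j\sup_R|\partial_y^jw|$ and $i=J-1$, so that $A_i\le1$.

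At every swept position, $w$ vanishes at some time in the interval. By (A.1),
$$A_0\le\delta\sup_R|\partial_tw|\le\delta^{1/2}\Lambda_n(A_0+A_1+A_2)\le\delta^{1/4}(A_0+A_1+A_2).$$
The interpolation inequality for derivatives on an interval gives
$$A_j\le C_i(\rho^{-j}A_0+\rho^{i-j}A_i),\qquad j=1,2,\quad 0<\rho\le1.$$
With $\rho=\delta^{1/10}$, we get $A_0\le C\delta^{1/20}(A_0+\rho^i)$. For small $\delta$, this gives $A_0\le\rho^i$, and then $A_1\le C\rho^{i-1}$. On the part of the fold in $R$, we have $|c'|\le A_1/2\ell$. This is below $\delta^N$ when $i$ is large and $\delta$ is small. ∎

**Proposition B.6.** *Suppose $\pi_t(\mu)=\pi_t(\nu)$ for all $t$ near $t_*$, and one of the two laws has a degenerate zero at time $t_*$. Then $\nu$ is a translate of $\mu$.*

*Proof.* Suppose not. Let the given zero have value $c_*$ and order $k$. Let $G$ be the disjoint union, over the two laws, of their degenerate zeros at time $t_*$ with this value and order. For $g\in G$, let $m(g)>0$ be the noised density at $g$. Put $\sigma(g)=1$ for zeros of $\mu$ and $\sigma(g)=-1$ for zeros of $\nu$.

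Take a compact interval $K$ around $t_*$. Take $J\ge k+1$ large enough for Lemma B.5 with $N=k$. Define $M_n$ and $\Lambda_n$ separately for each law.

**(i) Injectivity.** Distinct elements of $G$ have distinct sequences $(a_j)$. Otherwise, by analyticity, either one score would be periodic, or the two scores and hence the two laws would be translates. By Lemma B.4(b), the map $g\mapsto c_{g,h}$ is injective for each root $h\ne0$.

**(ii) Summability.** For every $N\ge1$,
$$0<S_N:=\sum_{g\in G}m(g)|a_k(g)|^N<\infty. \tag{B.2}$$
To see this, consider the elements for one law that lie in $[n,n+1]$. Each has $|a_k(g)|\le\Lambda_n$. By Taylor's theorem, $s(t_*,\cdot)-c_*$ has no other zero at distance less than $|a_k(g)|/\Lambda_n$ from $g$. The open intervals with half these radii are disjoint, so $\sum|a_k(g)|\le2\Lambda_n$. These elements contribute at most $2M_n\Lambda_n^N$, and Lemma B.1 applies.

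**(iii) Balance of weights.** Let $H>0$ be the largest root of $\mathrm{He}_{k-1}$. Fix $g\in G$. Define $c(t_*-r^2)=c_{g,H}(r)$ for small $r>0$, and let
$$\mathcal C(g)=\{(g',h):\ g'\in G,\ \mathrm{He}_{k-1}(h)=0,\ c_{g',h}=c_{g,H}\text{ near }0\}.$$
Every member satisfies
$$a_k(g')\,\mathrm{He}_k(h)=a_k(g)\,\mathrm{He}_k(H). \tag{B.3}$$
So $|a_k(g')|$ is bounded below on $\mathcal C(g)$, and (B.2) gives $\sum_{\mathcal C(g)}m(g')<\infty$. We claim that
$$\sum_{(g',h)\in\mathcal C(g)}\sigma(g')m(g')=0. \tag{B.4}$$

Consider the time $t_*-\delta$, where $|c'|\asymp\delta^{(k-2)/2}$. Call $[n,n+1]$ *good* if $\Lambda_n\le\delta^{-1/16}$. By Rolle's theorem, $w_y$ vanishes between any two $c$-folds, while it equals $2c'$ on them. So $[n,n+1]$ contains at most $1+\Lambda_n/|c'|$ such folds. By Lemma B.1, the $c$-folds in intervals that are not good have total weight $O(\delta^N)$ for every $N$.

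Now take a $c$-fold that lies in a good interval at time $t_*-\delta$, and put $\delta_i=2^{-i}\delta$. On $[t_*-\delta_i,t_*-\delta_{i+1}]$ we have $|c'|\ge\delta_i^k$, provided $\delta$ is small. By Lemma B.5 and induction on $i$, the fold moves less than $\delta_i^{1/4}$ during this block. It therefore stays in $Q_n$ and continues through every block. It converges as $t\uparrow t_*$, with total displacement at most $7\delta^{1/4}$.

The limit is a degenerate zero $g'$, because $c'\to0$. By Lemma B.4, the fold is one of the branches of $g'$. Since $|c-c_*|\asymp r^k$, the zero $g'$ has value $c_*$ and order $k$. Thus the fold determines a member of $\mathcal C(g)$, and distinct folds determine distinct members. Its weight satisfies
$$|\log P(t_*-\delta)-\log m(g')|\le7\Lambda_n\delta^{1/4}+\Lambda_n^2\delta=o(1),$$
uniformly over these folds.

Conversely, each fixed member of $\mathcal C(g)$ arises in this way for all small $\delta$. Lemma B.2 gives $W_c^\mu(t_*-\delta)=W_c^\nu(t_*-\delta)$ for almost every small $\delta$. Dominated convergence now proves (B.4).

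**(iv) Outer folds are dominated by inner folds.** We claim that
$$m(g)\le\sum_{(g',h)\in\mathcal C(g),\ |h|<H}m(g'). \tag{B.5}$$

Suppose first that $c_{g,H}$ is even in $r$. By (i) and Lemma B.4(a), the members with $|h|=H$ are exactly $(g,H)$ and $(g,-H)$. They have the same sign, so (B.4) gives (B.5).

Suppose instead that $c_{g,H}$ is not even. By Lemma B.4(a), no member has $h=0$. By (i), the set $\mathcal C(g)$ is then finite. Write $P_{g',h}$ for the weight of a branch. The argument in (iii) gives, for every $N$ and almost every small $r$,
$$\sum_{\mathcal C(g)}\sigma(g')P_{g',h}(t_*-r^2)=O(r^N).$$
Put $A(r)=\int_0^rc_{g,H}(\rho)\,d\rho$. The integrand has constant sign for small $\rho>0$, and $|A(r)|$ is comparable to $r$ or to $r^{k+1}$. Integrating (A.4) and using $dy_{g',h}/dr=h+O(r)$, we obtain
$$P_{g',h}(t_*-r^2)=m(g')\big(1+hA(r)+o(A(r))\big).$$
Together with (B.4), this gives $\sum\sigma(g')m(g')h=0$. Hence
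$$\sum_{\mathcal C(g)}\sigma(g')m(g')(H+h)=0.$$
A member with $h=-H$ contributes nothing, and $(g,H)$ is the only member with $h=H$. Dividing by $2H$ gives (B.5).

**(v) Contradiction.** By (H2) and (B.3), there is $\beta<1$, depending only on $k$, such that $|a_k(g)|\le\beta|a_k(g')|$ for every term in (B.5). By (i), the sets $\mathcal C(g)$ are pairwise disjoint. Multiply (B.5) by $|a_k(g)|^N$ and sum over $g$. Each $g'$ appears at most $k$ times on the right, so
$$S_N\le k\beta^NS_N .$$
For large $N$, this contradicts (B.2). ∎

### Step 3: Heavy Tails without Degenerate Zeros

**Lemma B.7.** *Let $c$ be analytic on $(T,\infty)$, with $c'$ nowhere zero. Every $c$-fold continues for all later times.*

*Proof.* Work on a compact time interval. By (A.2), $\mathbb ED^2=t+t^2c^2$ is bounded along the fold. Splitting at $|D|=R$ gives
$$\mathbb ED^4\le CR^2+Ce^{-R^2/4t}/P.$$
Taking $R^2=4t|\log P|$ and using (A.2), we get $|w_{yy}|\le C(1+|\log P|)$. By (A.4), also $|(\log P)'|\le C(1+|\log P|)$. Gronwall's inequality keeps $P$ bounded away from zero. Since $p$ vanishes at spatial infinity, the fold stays bounded and can be continued. ∎

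**Lemma B.8.** *Suppose $\mu$ has no degenerate zero at any time $t>t_0$.*

*(a) If $\mathbb Ee^{bU}=\infty$ for all $b>0$, then for some $T>t_0$ there is a fold on $(T,\infty)$ whose value satisfies $c'>0$ and $c(t)\to0$.*

*(b) Let $T\geq t_0$, and let $c$ be analytic on $(T,\infty)$ with $c'>0$ and $c(t)\to0$. At each time, $\mu$ has at most one $c$-fold.*

*Proof.* (a) As $t\to\infty$, the density of $U/\sqrt t+\varepsilon$ and its derivatives converge uniformly to those of $\gamma_1$. So for large $t$, we have $w<0$ on $[0,\sqrt t]$ and $s(t,\sqrt t)<0$. Also $\sup_{[0,\sqrt t]}|s|\to0$.

The function $w(t,\cdot)$ must have a positive zero. Otherwise $p(t,\cdot)$ would decay exponentially on the right, giving $U$ a positive exponential moment. The first positive zero $y(t)$ is simple by hypothesis. It therefore defines a fold for all large $t$, with $c<0$ and $c'>0$.

Suppose $\lim c<-b$ for some $b>0$. For large $t$, there is a unique $z(t)\in(\sqrt t,y(t))$ with $s(t,z(t))=-b$. It is analytic in $t$, since $w<0$ there. By (A.1),
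$$\frac d{dt}\Big[\log p(t,z(t))+bz(t)-\tfrac12b^2t\Big]=\tfrac12w<0.$$
Hence $p(t,z(t))\le Ce^{-bz(t)+b^2t/2}$. For large $t$, (A.3) also gives $p(t,z(t))\le e^{-b^2t/2}$. Combining these bounds with exponents $1/3$ and $2/3$,
$$\mu([z(t),z(t)+1])\le C\sqrt t\,p(t,z(t))\le C'e^{-bz(t)/3}.$$
The function $z(t)$ is continuous and tends to infinity, so this bound holds for all large $z$. This contradicts the heavy tail. Thus $c\to0$.

(b) Suppose there are two $c$-folds $y_1<y_3$. By Lemma B.7, both persist forever. Since $w_y>0$ on both, the first zero $y_2$ of $w$ to the right of $y_1$ lies strictly between them. It is simple, so it defines a fold for all later times, with $w_y<0$.

Its value $c_2$ is strictly decreasing and exceeds $c$. Since $c$ increases to $0$, we have $c<0<c_2$ throughout. There is therefore a unique analytic curve $z(t)\in(y_1,y_2)$ on which $s=0$, and $w>0$ on it. By (A.1), $p(t,z(t))$ increases forever. This contradicts $p\le(2\pi t)^{-1/2}$. ∎

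### Step 4: Light Tails

**Lemma B.9.** *Let $\mu,\nu$ be centered laws on $\mathbb R^d$ with all moments finite. If $\pi_t(\mu)=\pi_t(\nu)$ along a sequence $t\to\infty$, then all their moments agree.*

*Proof.* Suppose the moments of order less than $k$ agree, where $k\ge2$. Put $\lambda=t^{-1/2}$, and let $\gamma$ be the standard Gaussian density. The density of $\lambda U+\varepsilon$ is $\gamma L_\mu$, where
$$L_\mu(y)=\mathbb E\exp(\lambda U\cdot y-\lambda^2|U|^2/2).$$
The predicted noise at $y$ is $y-\nabla L_\mu/L_\mu$.

Let $R^2=4k\log(1/\lambda)$. The region $|y|>R$ has probability $o(\lambda^k)$. Uniformly on $|y|\le R$,
$$L_\mu(y)=\sum_{|\alpha|\le k}\lambda^{|\alpha|}\frac{\mathbb EU^\alpha}{\alpha!}\mathrm{He}_\alpha(y)+O(\lambda^{k+1}R^{k+1}),$$
and the same expansion holds for the gradient. On the event $|U|\le\lambda^{-1/2}$, this is Taylor's theorem. The complementary event contributes less than any power of $\lambda$, because all moments are finite and the exponential is at most $e^{R^2/2}=\lambda^{-2k}$.

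Let $\Delta_\alpha$ be the difference of the $\alpha$-th moments, and put $\Psi=\sum_{|\alpha|=k}\Delta_\alpha\mathrm{He}_\alpha/\alpha!$. For $F\in C_c^\infty$, linearize $F(y-\nabla L/L)L$ at $(L,\nabla L)=(1,0)$. This gives
$$\mathbb E_\mu F(\hat\varepsilon_t)-\mathbb E_\nu F(\hat\varepsilon_t)=\lambda^k\int(F\Psi-\nabla F\cdot\nabla\Psi)\gamma+o(\lambda^k).$$
Since $\operatorname{div}(\gamma\nabla\Psi)=-k\gamma\Psi$, the integral equals $(1-k)\int F\Psi\gamma$. It must vanish for every $F$, so $\Psi=0$. Induction on $k$ completes the proof. ∎

### Step 5: Conclusion

Suppose $\pi_t(\mu)=\pi_t(\nu)$ for all $t>t_0$. If either law has a degenerate zero after $t_0$, Proposition B.6 applies. Assume neither does.

Suppose one of the four tails has no exponential moment. After exchanging the laws or reflecting both, we may assume it is the right tail of $\mu$. Lemma B.8(a) provides a fold of $\mu$ whose value $c$ increases to $0$. By Lemma B.8(b), its weight equals $W_c^\mu$.

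By Lemma B.2, $\nu$ also has a $c$-fold. By Lemmas B.7 and B.8(b), this fold persists and is unique, so its weight equals $W_c^\nu$ from then on. The two weights agree almost everywhere, and hence everywhere by continuity. Lemma B.3 applies.

In the remaining case, both laws have finite moment generating functions near zero, so they are determined by their moments. Center them and apply Lemma B.9. ∎

## C Proof of Theorem 2

**(a)** Fix the level $t$ and suppress it from the notation. For some $c_0<0$, each $c<c_0$ has a unique preimage $y(c)$ under $s$, and $s_y(y(c))<0$. So $\pi_t(\mu)$ has a positive continuous density on $(-\infty,c_0)$.

Let $\tilde p,\tilde s$ be the noised density and score of $\nu$. A critical point of $\tilde s$ with value $c<c_0$ would give $[c-\eta,c+\eta]$ mass at least a constant times $\sqrt\eta$, which is impossible. Hence $\tilde s$ is strictly monotone on each component of $\{\tilde s<c_0\}$, and no component is bounded. No component is unbounded to the left, because $\tilde p$ is integrable. So this set is a right half-line, on which $\tilde s$ decreases to $-\infty$. Let $\tilde y(c)$ be its inverse there.

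For $c<c_0$,
$$p(y(c))=-\int_{-\infty}^c v\,\pi_t(\mu)(dv)=\tilde p(\tilde y(c)).$$
Logarithmic differentiation in $c$ gives $c\,y'(c)=c\,\tilde y'(c)$. Thus $p$ and $\tilde p$ are translates on a half-line, and by analyticity everywhere.

Compactly supported laws have a regular tail by (A.2). Indeed, $s(y)+y/t$ is bounded, and the posterior concentrates at the top of the support as $y\to\infty$, so $w\to-1/t$. For a finite Gaussian mixture, one component dominates each tail together with its derivatives.

**(b)** Let both supports lie in the ball of radius $B$. Choose $t_1>0$ below an accumulation point of $\mathcal T$. For $t\in[t_1,\infty]$, let $b_t(\theta)$ and $\Sigma_t(\theta)$ be the mean and covariance of
$$\mu_{t,\theta}(dx)\propto e^{\theta\cdot x-|x|^2/2t}\mu(dx).$$
Then $-s(t,t\theta)=\theta-b_t(\theta)/t$ and $\nabla b_t=\Sigma_t$.

The function $\operatorname{tr}\Sigma_\infty$ is the divergence of a bounded vector field, so its averages over large balls tend to zero. We can therefore choose $\theta_0$ at which it is arbitrarily small for both laws.

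For $t\ge t_1$ and $|\theta-\theta_0|\le1+B/t_1$, the density $d\mu_{t,\theta}/d\mu_{\infty,\theta_0}$ is bounded by a constant depending only on $B$ and $t_1$. So we can arrange that $\|\Sigma_t(\theta)\|\le t_1/2$ throughout this region, for both laws.

If $|v-\theta_0|<1$, every solution of $\theta=v+b_t(\theta)/t$ lies in that ball, where the right side is a contraction. The solution is unique and analytic in $(t,v)$. Hence the density of $\pi_t$ at $-v$ is jointly analytic for $t>t_1$ and $|v-\theta_0|<1$. By the identity theorem in $t$, the densities for $\mu$ and $\nu$ agree on this whole set.

For $t>B^2$, the contraction is global, so both densities are analytic on $\mathbb R^d$. They therefore agree everywhere for all large $t$. Lemma B.9 finishes the proof.

**(c)** Center both laws and apply Lemma B.9. ∎

## D Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Let $\mu_x$ be the conditional law of $Y$ given $X=x$. Given $X=x$, the variable $-\hat\varepsilon_{Y,t}/\sqrt t$ has law $\pi_t(\mu_x)$. So independence at level $t$ holds exactly when $\pi_t(\mu_x)$ is almost surely constant in $x$.

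Under an ANM, the laws $\mu_x$ are translates of one law. Thus (3) implies (2), which implies (1).

Assume (1), and choose a countable dense set of levels at which independence holds. Outside one null set of $x$, the laws $\pi_t(\mu_x)$ agree at all these levels. The map $t\mapsto\pi_t(\mu)$ is weakly continuous, because $s(t,U+\sqrt t\varepsilon)$ is pathwise continuous. So they agree at every $t>t_0$.

By Theorem 1, these $\mu_x$ are translates of one another. Let $f(x)$ be the smallest median of $\mu_x$, which is measurable in $x$. The conditional law of $Y-f(X)$ is then almost surely constant, which is (3).

For bounded $Y$, use Theorem 2(a) in place of Theorem 1. ∎

**Proof of Corollary 4.** Mutual information is weakly lower semicontinuous, so the integrand defining $\mathcal D$ is measurable. By Theorem 3, $\mathcal D(Y\mid X)=0$ if and only if $Y$ admits an ANM given $X$.

For an identifiable ANM from $X$ to $Y$, this gives $\mathcal D(Y\mid X)=0<\mathcal D(X\mid Y)$, which proves (a). If $X$ is bounded, the last sentence of Theorem 3 gives $\mathrm{MI}(\hat\varepsilon_{Y,t};X)=0<\mathrm{MI}(\hat\varepsilon_{X,t};Y)$ at every level, which proves (b).

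For (c), the statistics vanish exactly when there are residuals $E_j=X_j-f_j(X_1,\dots,X_{j-1})$, each independent of the preceding variables. Put $E_1=X_1$. The vectors $(E_1,\dots,E_{j-1})$ and $(X_1,\dots,X_{j-1})$ generate the same $\sigma$-field. So this condition is equivalent to joint independence of the $E_j$. ∎
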